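# The Exact Rate at Which Stochastic Gradient Descent Forgets a Sample

Claude

*Autonomous unpublished manuscript*

***Abstract*—The functional dependence measure of stochastic gradient descent is the $L^p$ change in the $t$-th iterate caused by resampling the $h$-th observation. Existing bounds decay at the rate of the global strong convexity constant, whereas linearization suggests the smallest Hessian eigenvalue $\lambda$ at the minimizer. We show that neither rate is correct in general. With time measured by the sum of the step sizes, the exponent is $\min\{\lambda,\kappa\rho/p\}$, where $\kappa$ is the tail index of the gradient noise and $\rho$ is the curvature of the objective at infinity. The critical number of moments for forgetting at the local rate is therefore $p\lambda/\rho$. We prove a two-term non-asymptotic inequality under a finite $q$-th moment ($q>1$), and a matching exponent for every polynomial step-size schedule with power in $(0,1)$. For the step sizes used in statistical inference, we obtain an asymptotic equivalent, with explicit constants, that is uniform over all lags.**

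***Index Terms*—Functional dependence measure, Heavy tails, Nonlinear time series, Sample influence, Stochastic gradient descent.**

## I. Introduction

A model fitted to a data stream sees each observation once, and whatever it retains is stored in its current parameter. How long this trace survives matters for concentration inequalities, for online inference, and for attributing a model to its training data. We study this question for the problem
$$\omega^*=\arg\min_{\omega\in\mathbb R^d}F(\omega),\qquad F(\omega)=\mathbb E f(\omega,X).$$
From a deterministic $\omega_0$ and i.i.d. observations $X_1,X_2,\dots$, stochastic gradient descent (SGD) [1] computes
$$\omega_t=\omega_{t-1}-\gamma_t\nabla f(\omega_{t-1},X_t),\qquad \gamma_t=\gamma_1t^{-\beta},\quad \beta\in(0,1).\tag{1}$$
Let $\omega_{t,\{h\}}$ be the iterate obtained when $X_h$ is replaced by an independent copy $X_h'$. The functional dependence measure of [2], and the natural clock for it, are
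$$\varphi_{p,t,h}=\|\omega_t-\omega_{t,\{h\}}\|_p,\qquad \Gamma_{h,t}=\sum_{m=h+1}^t\gamma_m .$$

Zhang, Lou and Wu [3] built a concentration theory for SGD on this quantity. For a $\mu$-strongly convex objective and gradients with $q\ge p$ moments, their results give
$$\varphi_{p,t,h}\le C\gamma_h\exp(-\mu\Gamma_{h,t}+C\Sigma_{h,t}),\qquad \Sigma_{h,t}=\sum_{m=h+1}^t\gamma_m^{\min\{q,2\}}.\tag{2}$$
Constant step-size counterparts appear in [4], [5], and related upper bounds underlie the stability analysis of SGD ([6], [7], [8]). To our knowledge, the actual size of $\varphi_{p,t,h}$ for a nonquadratic objective has not been investigated.

There is an obvious guess. The Gaussian limit [9], the stable limit [10], and the exact tail probabilities at shrinking thresholds [11] all involve $F$ only through $H=\nabla^2F(\omega^*)$. Estimators of sample influence likewise use the linearized recursion [12]. One therefore expects the true exponent to be $\lambda=\lambda_{\min}(H)$.

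This guess can fail even when the noise has a large number of moments. Put $\varepsilon_h=-\nabla f(\omega^*,X_h)$, define $\varepsilon'_h$ likewise from $X_h'$, and let $\rho$ be the curvature of $F$ at infinity. An observation with $\gamma_h|\varepsilon_h|\approx e^{\rho\Gamma_{h,t}}$ throws the iterate so far that it is still returning at time $t$. This event is exponentially rare, but the typical influence is exponentially small too. Our main result, Theorem 5, adds the two effects exactly:
$$\varphi_{p,t,h}^p\sim\gamma_h^p\,\mathbb E\big|e^{-\Gamma_{h,t}H}(\varepsilon_h-\varepsilon_h')\big|^p+c_p\,\mathbb P\big(\gamma_h|\varepsilon_h|>e^{\rho\Gamma_{h,t}}\big)\tag{3}$$
as $h\to\infty$, uniformly in $t\ge h$. The constant $c_p$ is an integral over gradient-flow trajectories that come in from infinity. The theorem allows multiplicative noise and infinite variance.

The difficulty is that (3) requires relative accuracy for an exponentially small quantity over an unbounded horizon. We use a Lyapunov function for two trajectories that has the exact rate both at $\omega^*$ and at infinity. A second function shows that large jumps before or after time $h$ are negligible. Weighting a distance by a drift function is an idea of Steinsaltz [13], and our corrector at $\omega^*$ is the first step of a Poincaré normal form. The picture of one large jump followed by deterministic relaxation is familiar from [14] and [11].

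Section II gives the non-asymptotic inequality, and Section III the exact results. Section IV treats an example. The proofs are in Section V.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm, and we write $\varepsilon$ for a generic copy of $\varepsilon_h$. Constants $C,c>0$ may depend on the model, the dimension, the exponents, $\gamma_1$ and $\omega_0$, but never on time indices. From now on we translate coordinates so that $\omega^*=0$, and we put $g=\nabla F$.

## II. A moment inequality for the dependence measure

### A. Regularity conditions

**Assumption 1.** There are $\mu,\rho>0$, $K\ge0$ and $\theta\in(0,1]$ such that, for all $x,y$, we have $x^\top g(x)\ge\mu|x|^2$ and
$$(x-y)^\top\{g(x)-g(y)\}\ge\{\rho-K(1+|x|+|y|)^{-\theta}\}|x-y|^2.\tag{4}$$

**Assumption 2.** We have $\mathbb E\nabla f(x,X)=g(x)$. For some $q>1$, $\|\varepsilon\|_q<\infty$ and
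$$\|\nabla f(x,X)-\nabla f(y,X)\|_q\le L_q|x-y|\quad\text{for all }x,y.\tag{5}$$

**Assumption 3.** $F$ is four times continuously differentiable near $0$.

Every $\mu$-strongly convex objective satisfies Assumption 1 with $\rho=\mu$. A larger $\rho$ is available whenever $\nabla^2F\succeq\rho I$ outside a ball. Assumption 2 is the moment condition of [3], and it makes $g$ Lipschitz. Assumption 3 asks for more smoothness than [3], but only locally. We let $\Pi$ be the orthogonal projection onto the $\lambda$-eigenspace of $H$.

### B. A two-term inequality

**Theorem 1.** *Under Assumptions 1–3, for $1\le p\le q$ and all $1\le h\le t$,*
$$\varphi_{p,t,h}^p\le Ce^{C\Sigma_{h,t}}\Big(\gamma_h^pe^{-p\lambda\Gamma_{h,t}}+\gamma_h^qe^{-q\rho\Gamma_{h,t}}\Big).\tag{6}$$

*Remark 1.* The exponent $\mu$ in (2) is replaced by $\min\{\lambda,q\rho/p\}$, and $\mu$ now affects only the constant. For a strongly convex objective the new exponent is never smaller. It is strictly larger whenever $p<q$ and $\lambda>\mu$. Inequality (15) below gives the same exponent for forgetting the initial value. □

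*Remark 2.* The factor $e^{C\Sigma_{h,t}}$ is bounded if $\beta>1/\min\{q,2\}$, and it cannot be dropped in general. Take $d=1$ and $\nabla f(x,X)=Ax-\varepsilon$, with $A$ bounded, $\mathbb EA=\lambda$ and $\mathbb EA^2>2\lambda^2$. Step $m$ multiplies $\varphi_{2,m-1,h}^2$ by
$$1-2\lambda\gamma_m+\gamma_m^2\mathbb EA^2=\exp\{-2\lambda\gamma_m+(\mathbb EA^2-2\lambda^2)\gamma_m^2+O(\gamma_m^3)\}.\qquad□$$

## III. Exact order of the dependence measure

### A. The forgetting exponent

Lower bounds require that the tail be heavy and that the curvature $\rho$ be attained.

**Assumption 4.**

(i) The noise is regularly varying with index $\kappa>1$ and tail measure $\nu$. That is, $\mathbb P(\varepsilon/s\in\cdot)/\mathbb P(|\varepsilon|>s)\to\nu$ as $s\to\infty$ on $\nu$-continuity sets bounded away from $0$, and $\nu(c\,\cdot)=c^{-\kappa}\nu$. Moreover, (5) holds with some exponent $q_1>\kappa$.

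(ii) $|g(x)-H_\infty x|\le C(1+|x|)^{1-\theta}$ for a symmetric matrix $H_\infty$ with smallest eigenvalue $\rho$. Let $\Pi_\infty$ project onto the corresponding eigenspace.

(iii) $\mathbb P(\Pi\varepsilon\ne0)>0$ and $\nu\{\zeta:\Pi_\infty\zeta\ne0\}>0$.

Under (i), the moment conditions of Assumption 2 hold for every $q\in(1,\kappa)$.

**Theorem 2.** *Under Assumptions 1–4, let $1\le p<\kappa$ and $\beta\in(0,1)$. For every sufficiently large $h$,*
$$\lim_{t\to\infty}\frac{-\log\varphi_{p,t,h}}{\Gamma_{h,t}}=\min\Big\{\lambda,\frac{\kappa\rho}{p}\Big\}.$$

### B. Noise with enough moments

Above the critical number of moments, the linear approximation has vanishing relative error at all lags.

**Theorem 3.** *Under Assumptions 1–3, let $\beta>1/\min\{q,2\}$ and $1\le p<q\min\{1,\rho/\lambda\}$. Then*
$$\lim_{h\to\infty}\ \sup_{t\ge h}\ \frac{\|\omega_t-\omega_{t,\{h\}}-\gamma_he^{-\Gamma_{h,t}H}(\varepsilon_h-\varepsilon_h')\|_p}{\gamma_he^{-\lambda\Gamma_{h,t}}}=0 .$$

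By the example in Remark 2, this can fail for $\beta\le1/2$, even with bounded noise.

### C. Heavy-tailed noise

Let $\phi_T$ denote the flow of $\dot x=-g(x)$. The next map describes the trajectories that enter from infinity.

**Proposition 4.** *Under Assumptions 1–4 with $\rho<\lambda$, the limit*
$$\mathcal K(\zeta)=\lim_{T\to\infty}\phi_T(e^{\rho T}\zeta)$$
*exists for every $\zeta\in\mathbb R^d$. The map $\mathcal K$ is Lipschitz, $|\mathcal K(\zeta)|\le C\min\{|\zeta|,|\zeta|^{\lambda/\rho}\}$, and $\mathcal K(\zeta)\ne0$ whenever $\Pi_\infty\zeta\neq0$.*

**Theorem 5.** *Under Assumptions 1–4, let $\beta>1/\min\{\kappa,2\}$ and $1<p<\kappa<p\lambda/\rho$. As $h\to\infty$, the equivalence (3) holds uniformly in $t\ge h$, with*
$$c_p=2\int|\mathcal K(\zeta)|^p\,\nu(d\zeta)\in(0,\infty).$$
*Moreover, put $\mathcal I_{h,t}(\zeta)=\gamma_he^{-\Gamma_{h,t}H}\zeta+\mathcal K(\gamma_he^{-\rho\Gamma_{h,t}}\zeta)$. Then, with the same uniformity,*
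$$\big\|\omega_t-\omega_{t,\{h\}}-\{\mathcal I_{h,t}(\varepsilon_h)-\mathcal I_{h,t}(\varepsilon_h')\}\big\|_p=o(\varphi_{p,t,h}).\tag{7}$$

*Remark 3.* For a Pareto tail, (3) gives
$$\varphi^p_{p,t,h}\asymp\gamma_h^pe^{-p\lambda\Gamma_{h,t}}+\gamma_h^\kappa e^{-\kappa\rho\Gamma_{h,t}}.$$
Since $\kappa$ may be arbitrarily close to $q$, the exponents in both terms of (6) are sharp. The second term takes over at the lag
$$t-h\sim\frac{\beta(\kappa-p)}{\gamma_1(p\lambda-\kappa\rho)}\,h^\beta\log h .$$
This is the order of the time-varying block sizes in [3]. □

*Remark 4.* The slow decay is not an artifact of the coupling. Let $\mathcal F_h=\sigma(X_1,\dots,X_h)$. The martingale projection $\mathcal P_h\omega_t=\mathbb E(\omega_t|\mathcal F_h)-\mathbb E(\omega_t|\mathcal F_{h-1})$ equals $\mathbb E(\omega_t-\omega_{t,\{h\}}|\mathcal F_h)$. By (7), it is $\mathcal I_{h,t}(\varepsilon_h)-\mathbb E\mathcal I_{h,t}(\varepsilon_h)$ up to an $L^p$ error $o(\varphi_{p,t,h})$. Hence $\|\mathcal P_h\omega_t\|_p\ge\{1/2-o(1)\}\varphi_{p,t,h}$. □

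## IV. An example

Consider the penalized generalized linear model with heavy-tailed responses from [15]:
$$f(\omega,X)=\log(1+e^{\omega^\top Z})-Y\omega^\top Z+\rho|\omega|^2/2,\qquad X=(Z,Y).$$
Let $Z$ be standard Gaussian. Let $Y$ be a logistic function of $Z$ plus an independent Student error with $\kappa$ degrees of freedom.

The objective is smooth and $\rho$-strongly convex, and $\nabla F(\omega)-\rho\omega$ is bounded. The sample gradient has Lipschitz constant $\rho+|Z|^2/4$. The noise at the minimizer is the Student error times $Z$, plus a term with all moments. Thus Assumptions 1–4 hold with $H_\infty=\rho I$.

As the penalty $\rho$ tends to zero, $\lambda$ stays bounded away from zero. For $p=2<\kappa$, the bound (2) gives the exponent $\rho$, and linearization predicts $\lambda$. The true exponent is $\min\{\lambda,\kappa\rho/2\}$. If $\lambda/\rho=100$, for instance, the prediction is wrong for every $\kappa<200$.

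## V. Proofs

We work with exponents $1<q\le q_1$ such that $\|\varepsilon\|_q<\infty$ and (5) holds with $q_1$. For Theorems 1 and 3, $q_1=q$. Put $r=\min\{q,2\}$. Call $(p,a)$ *admissible* if
$$1\le p\le q,\qquad 0\le a\le q-1,\qquad p/q_1+a/q\le1 .$$
This implies $p+a\le q_1$. Fix an even integer $k\ge q_1+2$ with $r+(r-1)(k-2)/2\ge q$.

We use the inequality
$$|z+w|^r\le|z|^r+r|z|^{r-2}z^\top w+2|w|^r,\tag{8}$$
which is trivial for $r=2$ and follows from [3, Lemma 12] for $r<2$. It implies $\mathbb E|\sum_m D_m|^r\le2\sum_m\mathbb E|D_m|^r$ for martingale differences.

A *pair started at time $n$ from $z=(x,y)$* consists of two solutions $x_m,y_m$, $m\ge n$, of (1) driven by the same observations. Write
$$z_m=(x_m,y_m),\qquad v_m=x_m-y_m,\qquad v=x-y,\qquad \sigma=\inf\{m\ge n:|z_m|>1\}.$$
Put $R=(1+|z|^2)^{1/2}$ and $u=|z|/R$, so that $u^2+R^{-2}=1$. For a function $W(v,z)$, its derivative along the gradient flow is
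$$\mathcal LW=-\partial_vW\cdot\{g(x)-g(y)\}-\partial_zW\cdot(g(x),g(y)).$$
The case $v=0$ is trivial throughout, and we set $W=0$ there.

### A. Lemmas

**Lemma 6.** *Let $(p,a)$ be admissible, and let $(v',z')$ result from one step of size $\gamma\le\gamma_1$. Suppose that $W$ is smooth on $\{v\neq0\}$ with $|\partial_v^i\partial_z^jW|\le C|v|^{p-i}R^{a-j}$ for $i+j\le2$. Then*
$$|\mathbb EW(v',z')-W-\gamma\mathcal LW|\le C\gamma^r|v|^pR^a.\tag{9}$$
*If also $W\asymp|v|^pR^a$, then $\widetilde W=Wu^k$ satisfies*
$$\mathbb E\widetilde W(v',z')\le\widetilde W\{1+\gamma\mathcal L\log W-\gamma\mu R^{-2}+C\gamma^r\}+C\gamma^qW.\tag{10}$$

*Proof.* Let $U_1=|v'-v|/|v|$, $U_2=|z'-z|/R$, $U=U_1+U_2$ and $\Omega=\{U\le1/2\}$. We have $\|U_1\|_{q_1}+\|U_2\|_q\le C\gamma$. The first-order Taylor term has mean $\gamma\mathcal LW$, so it remains to bound the remainder.

On $\Omega^c$, the remainder of either $W$ or $\widetilde W$ is at most
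$$C|v|^pR^a\{(1+U_1)^p(1+U_2)^a+U\}.$$
Admissibility gives $(1+U_1)^p(1+U_2)^a\le(1+U_1)^{q_1}+(1+U_2)^q$. The contribution of $\Omega^c$ is therefore at most $C\gamma^q|v|^pR^a$.

On $\Omega$, both $|v|$ and $R$ change by bounded factors along the segment. The remainder of $W$ is at most $CU^2|v|^pR^a$, and $\mathbb E[U^2;\Omega]\le C\gamma^r$. This proves (9).

Next, $|\partial_z^ju^k|\le Cu^{k-2}R^{-j}$ for $j\le2$, and the value of $u$ along the segment is at most $2(u+U)$. So the expected remainder of $\widetilde W$ on $\Omega$ is at most $CW(\gamma^ru^{k-2}+\gamma^q)$. Assumption 1 gives $\mathcal Lu^k\le-k\mu R^{-2}u^k$. Finally,
$$C\gamma^ru^{k-2}=C\gamma^ru^k+C\gamma^ru^{k-2}R^{-2}.$$
The last term is at most $\gamma\mu R^{-2}u^k$ if $u^2\ge C\gamma^{r-1}/\mu$. Otherwise it is $O(\gamma^q)$, by the choice of $k$. This proves (10). □

**Lemma 7.** *For all $p\ge1$ and $a\ge0$ there is a function $W\asymp|v|^pR^a$, satisfying the derivative bounds of Lemma 6, such that*
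$$\mathcal L\log W\le-p\lambda\quad(|z|\le1),\qquad \mathcal L\log W\le-\Lambda\quad(|z|>1),\qquad \Lambda=(p+a)\rho.\tag{11}$$

*Proof.* Let $S(z)$ be the symmetric matrix $\nabla^3F(0)[(x+y)/2]$. Assumption 3 and the Lipschitz property of $g$ give, for $|z|\le1$,
$$g(x)-g(y)=Hv+S(z)v+O(|z|^2|v|),\qquad g(x)=Hx+O(|x|^2).$$
Let $H$ act on both components of $z$, and put $\bar H=H-\lambda I\succeq0$. Define
$$Q(z)=-\int_0^\infty e^{-s\bar H}S(e^{-sH}z)e^{-s\bar H}\,ds.$$
This matrix is symmetric and linear in $z$. Differentiating the integrand shows that
$$Q(Hz)+\bar HQ(z)+Q(z)\bar H=-S(z).\tag{12}$$

Let $\chi$ be smooth, compactly supported and equal to $1$ on $\{|z|\le2\}$. With $\hat v=v/|v|$, set
$$A=\log|v|+\chi(z)\,\hat v^\top Q(z)\hat v.$$
Write $c_1=\hat v^\top\bar H\hat v\ge0$ and $c_2=\hat v^\top Q(z)\hat v$. For $|z|\le1$,
$$\mathcal L\log|v|=-\lambda-c_1-\hat v^\top S(z)\hat v+O(|z|^2),\qquad \mathcal L\hat v=-\bar H\hat v+c_1\hat v+O(|z|).$$
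By (12), $\mathcal Lc_2=\hat v^\top S(z)\hat v+2c_1c_2+O(|z|^2)$. Since $2c_2-1\le c_2^2\le C|z|^2$, we obtain $\mathcal LA\le-\lambda+C|z|^2$ for $|z|\le1$.

For $|z|>1$, condition (4) gives $\mathcal LA\le-\rho+CR^{-\theta}$ and $\mathcal L\log R\le-\rho+CR^{-\theta}$. For all $z$, we have $\mathcal L\log R\le-\mu u^2$, and hence $\mathcal L(-R^{-\theta})\le-\theta\mu R^{-\theta}u^2$. The quantity $R^{-\theta}u^2$ is at least $|z|^2/4$ on the unit ball and at least $R^{-\theta}/2$ outside it. Thus
$$W=R^a\exp(pA-K_0R^{-\theta})$$
satisfies (11) for large $K_0$. The derivative bounds follow by direct differentiation. □

**Lemma 8.** *Let $(p,a)$ be admissible. For a pair started at time $n$, write $\Gamma=\Gamma_{n,t}$ and $\mathcal E=Ce^{C\Sigma_{n,t}}$. For $B>0$,*
$$\mathbb P\big(e^{\lambda\Gamma_{n,m}}|v_m|>B|v|\text{ for some }m\le t\wedge\sigma\big)\le\mathcal E/B,\tag{13}$$
$$\mathbb E[|v_t|^p;\sigma>t]\le\mathcal E|v|^pe^{-p\lambda\Gamma},\tag{14}$$
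$$\mathbb E|v_t|^p\le\mathcal E|v|^pR^ae^{-\min\{p\lambda,\Lambda\}\Gamma}.\tag{15}$$
*If $\Lambda<p\lambda$ and $n\ge1$, then also*
$$\mathbb E[|v_t|^p;\sigma\le t]\le\mathcal E|v|^pR^a(\gamma_n^{q-1}+u^k)e^{-\Lambda\Gamma}.\tag{16}$$

*Proof.* Let $W_m=W(v_m,z_m)$, with $W$ from Lemma 7. By (9) and (11), the process $e^{p\lambda\Gamma_{n,m}-C\Sigma_{n,m}}W_m$ stopped at $\sigma$ is a nonnegative supermartingale. Taking $a=0$ gives (14), and taking $(p,a)=(1,0)$ gives (13). With $\min\{p\lambda,\Lambda\}$ in place of $p\lambda$, no stopping is needed. This gives (15).

Suppose that $\Lambda<p\lambda$, and let $\mathbb E_{m-1}$ denote expectation given the past. Since $W\le2^{k/2}\widetilde W$ when $|z|>1$, relations (9)–(11) give
$$\mathbb E_{m-1}W_m\le(1-p\lambda\gamma_m+C\gamma_m^r)W_{m-1}+C\gamma_m\widetilde W_{m-1},$$
$$\mathbb E_{m-1}\widetilde W_m\le(1-\Lambda\gamma_m+C\gamma_m^r)\widetilde W_{m-1}+C_1\gamma_m^qW_{m-1}.$$
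Put
$$\widehat W_m=\widetilde W_m+\frac{C_1}{p\lambda-\Lambda}\gamma_m^{q-1}W_m.$$
Because $\gamma_m$ decreases, $\mathbb E_{m-1}\widehat W_m\le e^{-\Lambda\gamma_m+C\gamma_m^r}\widehat W_{m-1}$. With $d_m=e^{\Lambda\Gamma_{n,m}-C\Sigma_{n,m}}$, both $d_mW_m$ and $d_m\widehat W_m$ are supermartingales. Therefore
$$\mathbb E[d_tW_t;\sigma\le t]\le\mathbb E[d_\sigma W_\sigma;\sigma\le t]\le2^{k/2}\,\mathbb E[d_\sigma\widehat W_\sigma;\sigma\le t]\le2^{k/2}\widehat W_n,$$
which is (16). □

For admissible $(p,a)$ and $b\ge1$, define
$$\Theta(s)=\min\{(s/b)^p,(s/b)^{p+a}\}.$$
The constants in the next two lemmas do not depend on $b$.

**Lemma 9.** *For $h\ge1$ and $w=|\omega_{h-1}|$,*
$$\mathbb E[\Theta(1+w)(w\wedge1)^k]\le C\gamma_h^{q-1}b^{-p-a}+C\gamma_h^{-1}\mathbb E\Theta(\gamma_h|\varepsilon|).$$
*In particular, $\|\omega_h\|_q\to0$.*

*Proof.* Consider a single trajectory, with $R$ and $u$ now functions of its position $x$. Let
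$$W=(R/b)^{p+a}(1+R^2/b^2)^{-a/2}\asymp\Theta(R).$$
Uniformly in $b$, we have $|\partial^jW|\le CWR^{-j}$ for $j\le2$, and $\mathcal L\log W\le-\mu u^2$. The proof of (10) applies unchanged on $\Omega$, with $U_1=0$.

For $\Omega^c$, put
$$V=\gamma|\nabla f(x,X)-\nabla f(0,X)|/|x|\tag{17}$$
(and $V=0$ if $x=0$), so that $\|V\|_{q_1}\le C\gamma$. The new value of $R$ is at most $(1+V)R+\gamma|\varepsilon|$. The new value of $W$ is thus at most $C(1+V)^{q_1}W+C\Theta(\gamma|\varepsilon|)$. Hence (10) holds with the additional term $C\mathbb E\Theta(\gamma|\varepsilon|)$.

Using $u^2+R^{-2}=1$ and $W\le C\widetilde W+Cb^{-p-a}$, we obtain
$$\mathbb E\widetilde W(\omega_m)\le e^{-\mu\gamma_m+C\gamma_m^r}\,\mathbb E\widetilde W(\omega_{m-1})+Cs_m,\qquad s_m=\gamma_m^qb^{-p-a}+\mathbb E\Theta(\gamma_m|\varepsilon|).$$
For $m\le n$ we have $s_m\le(n/m)^{q_1}s_n$. Splitting at $m=n/2$ shows that
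$$\sum_{m\le n}(n/m)^{q_1}e^{-\mu(n-m)\gamma_n/2}\le C/\gamma_n.$$
Also $\widetilde W(\omega_0)\le Cb^{-p-a}$. Iteration gives $\mathbb E\widetilde W(\omega_n)\le Cs_n/\gamma_n$, which proves the bound. For the last claim, take $(p,a,b)=(q,0,1)$. □

The *resampled pair* is the pair started at time $h$ from $(x,y)=(\omega_h,\omega_{h,\{h\}})$. For it, $v_t=\omega_t-\omega_{t,\{h\}}$. Put
$$\mathcal G=\sigma(X_1,\dots,X_h,X_h'),\qquad b=e^{\rho\Gamma_{h,t}},\qquad w=|\omega_{h-1}|,\qquad \Xi=\gamma_h(|\varepsilon_h|+|\varepsilon_h'|).$$
Let $V$ now denote the sum of the two variables (17) for $X_h$ and $X_h'$, evaluated at $\omega_{h-1}$. By (5) and Lemma 9, as $h\to\infty$,
$$\|z_h\|_q\to0,\qquad \|v_h/\gamma_h-(\varepsilon_h-\varepsilon_h')\|_q\to0.\tag{18}$$

**Lemma 10.** *If $(p,a)$ is admissible and $\Lambda<p\lambda$, then the resampled pair satisfies*
$$\mathbb E[|v_t|^p;\sigma\le t\mid\mathcal G]\le\mathcal E\{\Theta(\Xi)+\mathcal R\},$$
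*where $\mathcal R\ge0$ and $\mathbb E\mathcal R\le C\gamma_h^{p-1}\mathbb E\Theta(\Xi)+C(\gamma_h/b)^{p+a}$.*

*Proof.* Apply (16) with $(p,0)$ and with $(p,a)$, and take the smaller bound. The result is $\mathcal E|v|^pR^{-p}\Theta(R)(\gamma_h^{q-1}+u^k)$. Considering $|z|\le1$ and $|z|>1$ separately, this is at most a constant times
$$\mathcal E|v|^p\{\gamma_h^{q-1}b^{-p-a}+\Psi(|z|)\},\qquad \Psi(s)=(1+s)^{-p}\Theta(1+s)(s\wedge1)^k.$$
The function $\Psi$ is nondecreasing, $\Psi(2s)\le C\Psi(s)$, and $s^p\Psi(s)\le C\Theta(s)$.

With $D=\Xi+Vw$, we have $|v|\le D$ and $|z|\le D+2w$. Hence
$$|v|^p\Psi(|z|)\le C\{\Theta(\Xi)+\Theta(Vw)+D^p\Psi(w)\}.$$
Moreover, $\Theta(Vw)\le(V/b)^{p+a}$ if $w\le1$, and $\Theta(Vw)\le(V^p+V^{p+a})\Theta(w)$ otherwise. We may therefore take
$$\mathcal R=\gamma_h^{q-1}b^{-p-a}|v|^p+(V/b)^{p+a}+(\Xi^p+V^p+V^{p+a})\,\Theta(1+w)(w\wedge1)^k.$$
Given $\omega_{h-1}$, the factor $\Xi^p+V^p+V^{p+a}$ has mean at most $C\gamma_h^p$. The bound on $\mathbb E\mathcal R$ follows from Lemma 9, (18) and $a\le q-1$. □

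**Lemma 11.** *For a pair started at time $n$, put $\Gamma=\Gamma_{n,t}$ and $\delta=|z|^r+\Sigma_{n,t}$. Then*
$$\mathbb P(\sigma\le t)\le C\delta,\qquad \mathbb E[|z_t|^r;\sigma>t]\le e^{-\mu\Gamma}|z|^r+C\Sigma_{n,t}.\tag{19}$$
*As $\delta\to0$, uniformly in all other parameters,*
$$e^{\lambda\Gamma}|v_t-e^{-\Gamma H}v|/|v|\to0\quad\text{in probability}.$$

*Proof.* When $|z_{m-1}|\le1$, inequality (8) gives $\mathbb E_{m-1}|z_m|^r\le(1-\mu\gamma_m)|z_{m-1}|^r+C\gamma_m^r$. Iteration and optional stopping give (19), together with
$$\mathbb E\sum_{n<m\le t\wedge\sigma}\gamma_m|z_{m-1}|^r\le C\delta.\tag{20}$$

Let $\delta\le1$. Let $\tau$ be the first $m$ at which $|z_m|>1$ or $e^{\lambda\Gamma_{n,m}}|v_m|>B|v|$. By (13) and (19), $\mathbb P(\tau\le t)\le C\delta+C/B$.

Define $J(v,z)=v+\chi(z)\Pi Q(z)v$. By (12) and $\Pi\bar H=0$, for $|z|\le1$,
$$\mathcal LJ=-HJ-(I-\Pi)S(z)v+O(|z|^2|v|).$$
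Apply (9) to the coordinates of $J$, with $(p,a)=(1,0)$. On $\{\tau\ge m\}$,
$$J_m=e^{-\gamma_mH}J_{m-1}+D_m-\gamma_m(I-\Pi)S(z_{m-1})v_{m-1}+O\big((\gamma_m|z_{m-1}|^2+\gamma_m^r)|v_{m-1}|\big),$$
where $D_m=J_m-\mathbb E_{m-1}J_m$. Since $\chi Q$ is bounded and Lipschitz, $\mathbb E_{m-1}|D_m|^r\le C\gamma_m^r|v_{m-1}|^r$.

Solve this recursion on $\{\tau>t\}$, insert $\mathbb I\{\tau\ge m\}$ in each summand, and multiply by $e^{\lambda\Gamma}/|v|$. We have $\|e^{-s\bar H}\|_{\rm op}\le1$ and $\|e^{-s\bar H}(I-\Pi)\|_{\rm op}\le e^{-cs}$. The three resulting sums are bounded as follows.

- The martingale has $L^r$ norm at most $CB\delta^{1/r}$.
- The second sum is at most $CB\sum_m\gamma_me^{-c\Gamma_{m,t}}|z_{m-1}|\mathbb I\{\tau\ge m\}$. Its mean is at most $CB\delta^{1/r}$, by Hölder's inequality, (20) and $\sum_m\gamma_me^{-c\Gamma_{m,t}}\le C$.
- The third sum has $L^1$ norm at most $CB\delta$, by (20).

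Finally, $|J_m-v_m|\le C|z_m||v_m|$. Using this at $m=n$ and $m=t$, together with (19), we get
$$\mathbb E\big[e^{\lambda\Gamma}|v_t-e^{-\Gamma H}v|/|v|;\ \tau>t\big]\le CB\delta^{1/r}.$$
Take $B=\delta^{-1/(2r)}$. □

**Lemma 12.** *Suppose that Assumption 4(ii) holds, $\rho<\lambda$ and $\Sigma_{n,t}\le1$. For a trajectory started at time $n$ from $x$, put $\bar x=1+|x|e^{-\rho\Gamma_{n,t}}$. Then*
$$\|x_t\|_q\le C\bar x,\qquad \|x_t-e^{-\Gamma_{n,t}H_\infty}x\|_1\le C\big(\Sigma_{n,t}^{1/r}\,\bar x+\bar x^{1-\theta}\big).$$

*Proof.* For the first bound, apply (15) with $(p,a)=(q,0)$ and $y=\omega_n$, and use $\sup_m\|\omega_m\|_q<\infty$. It follows that $e^{-\rho\Gamma_{m,t}}\|1+|x_{m-1}|\|_q\le C\bar x$. Next,
$$x_m=e^{-\gamma_mH_\infty}x_{m-1}+\gamma_m\{g(x_{m-1})-\nabla f(x_{m-1},X_m)\}+O\big(\gamma_m^2|x_{m-1}|+\gamma_m(1+|x_{m-1}|)^{1-\theta}\big).$$
Solve this recursion. The martingale and the terms of order $\gamma_m^2$ contribute at most $C\Sigma_{n,t}^{1/r}\bar x$ in $L^1$. The remaining terms contribute at most $C\bar x^{1-\theta}\sum_m\gamma_me^{-\theta\rho\Gamma_{m,t}}\le C\bar x^{1-\theta}$. □

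### B. Proof of Theorem 1

Take $q_1=q$ and $a=q-p$, and consider the resampled pair. By (18) and Hölder's inequality, $\mathbb E|v_h|^pR(z_h)^a\le C\gamma_h^p$. If $q\rho\ge p\lambda$, then (15) proves (6).

If $q\rho<p\lambda$, then (14) bounds the contribution of $\{\sigma>t\}$ by the first term of (6). Since $\Theta(\Xi)\le(\Xi/b)^q$, Lemma 10 bounds the contribution of $\{\sigma\le t\}$ by the second term. □

### C. Proof of Theorem 2

Since $\Sigma_{h,t}=o(\Gamma_{h,t})$, Theorem 1 with $q\uparrow\kappa$ gives the required upper bound on $\varphi_{p,t,h}$. For the lower bounds, fix $q\in(p,\kappa)$.

*Blocks.* Let $n_0=h$, and let $n_{j+1}$ be the first $m$ with $\Gamma_{n_j,m}\ge\log n_j$. Then
$$\Sigma_{n_j,n_{j+1}}\le\gamma_{n_j}^{r-1}(\log n_j+\gamma_1),$$
which is uniformly small for large $h$. Cut the last block at $t$. The number $\ell$ of blocks is $o(\Gamma_{h,t})$ as $t\to\infty$.

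*A cone property.* Let $G$ be symmetric, with smallest eigenvalue $\varsigma$ and corresponding eigenprojection $P$. Let $M\ge3$. Suppose that $|\zeta|\le M|P\zeta|$ and
$$|\zeta'-e^{-TG}\zeta|\le e^{-\varsigma T}|\zeta|/(2M).\tag{21}$$
Then $|P\zeta'|\ge e^{-\varsigma T}|P\zeta|/2$. If $T$ is large in terms of $G$ and $M$, then also $|(I-P)\zeta'|\le e^{-\varsigma T}|P\zeta|$, and so $|\zeta'|\le M|P\zeta'|$.

*The exponent $\lambda$.* By Assumption 4(iii) and $\mathbb E\varepsilon=0$, we can choose $M$ with
$$\mathbb P\big(|\varepsilon_h-\varepsilon_h'|<M|\Pi(\varepsilon_h-\varepsilon_h')|\big)>0.$$
Lemma 11 provides $\eta>0$ with the following property for all large $h$. From any state with $|z|\le\eta$ and $v\neq0$, with probability at least $1/2$, the difference satisfies (21) over the next block with $G=H$ and, if the block is complete, the pair ends in $\{|z|\le\eta\}$.

By (18), the resampled pair starts in $\{|z|\le\eta,\ |v|<M|\Pi v|\}$ with positive probability when $h$ is large. Each block costs a factor $2$ in probability and a factor $2$ in size. The Markov property therefore gives, for some $c_h>0$,
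$$\varphi_{p,t,h}\ge\mathbb E|v_t|\ge c_h4^{-\ell}e^{-\lambda\Gamma_{h,t}}.$$

*The exponent $\kappa\rho/p$.* This is needed only if $\kappa\rho<p\lambda$, in which case $\rho<\lambda$. Choose $M\ge3$ so that the open set
$$O=\{\zeta:|\Pi_\infty\zeta|>1,\ |\zeta|<M|\Pi_\infty\zeta|\}$$
has positive $\nu$-measure. Choose an open ball $O'\subset O$ with $\nu(O')>0$, at distance $\eta'>0$ from $O^c$.

By Lemma 12 and Markov's inequality, there is $K_1$ with the following property for all large $h$. A block of clock length $T$, started from $x$ with $|x|e^{-\rho T}\ge K_1$, satisfies (21) for $G=H_\infty$ with probability at least $1/2$. Put $s=K_24^\ell e^{\rho\Gamma_{h,t}}$ with $K_2\ge K_1$. Induction over the blocks shows that a trajectory started at time $h$ from $x\in sO$ has $\mathbb E|x_t|\ge K_2$.

A trajectory started from $|y|\le1$ has $\mathbb E|y_t|\le C$, by comparison with $\omega_t$ through (15). For large $K_2$, such a pair therefore has $\mathbb E|v_t|\ge1$.

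For the resampled pair, $|x-\gamma_h\varepsilon_h|\le(1+V)w$, and $(w,y)$ is independent of $X_h$. Hence, for fixed large $h$,
$$\varphi_{p,t,h}^p\ge\mathbb P(\gamma_h\varepsilon_h\in sO')\,\mathbb P(w\le1,|y|\le1)-\mathbb P(1+V\ge\eta's)\ge s^{-\kappa+o(1)},$$
because the subtracted term is $O(s^{-q_1})$ and $q_1>\kappa$. Since $\log s\sim\rho\Gamma_{h,t}$, the proof is complete. □

### D. Proof of Theorem 3

Put $\alpha=\gamma_he^{-\lambda\Gamma_{h,t}}$ and $\Delta^{\rm lin}=\gamma_he^{-\Gamma_{h,t}H}(\varepsilon_h-\varepsilon_h')$. Take any sequence of indices $t\ge h\to\infty$. Since $\beta r>1$, we have $\Sigma_{h,t}\to0$. By (18) and Lemma 11,
$$\mathbb P(\sigma\le t)\to0,\qquad (v_t-\Delta^{\rm lin})/\alpha\to0\quad\text{in probability}.\tag{22}$$
Choose $p'$ with $p<p'<q\min\{1,\rho/\lambda\}$. By Theorem 1, $(v_t-\Delta^{\rm lin})/\alpha$ is bounded in $L^{p'}$. It therefore tends to zero in $L^p$. □

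### E. Proof of Proposition 4

Integrate (11) along the flow, with $p=1$ and $a\in\{0,\lambda/\rho-1\}$. This gives
$$|\phi_T(x)-\phi_T(y)|\le Ce^{-\rho T}|x-y|,\qquad |\phi_T(x)|\le Ce^{-\lambda T}|x|(1+|x|)^{\lambda/\rho-1}.\tag{23}$$
Variation of constants, as in Lemma 12, yields
$$|\phi_s(x)-e^{-sH_\infty}x|\le C(1+|x|e^{-\rho s})^{1-\theta}.$$
Use this with $x=e^{\rho(s+T)}\zeta$, apply $\phi_T$, and note that $e^{-s(H_\infty-\rho I)}\to\Pi_\infty$. We obtain
$$\limsup_{s\to\infty}\big|\phi_{s+T}(e^{\rho(s+T)}\zeta)-\phi_T(e^{\rho T}\Pi_\infty\zeta)\big|\le Ce^{-\theta\rho T}(1+|\zeta|)^{1-\theta}.$$
Since $T$ is arbitrary, the Cauchy criterion shows that $\mathcal K(\zeta)$ exists. Moreover,
$$|\mathcal K(\zeta)-\phi_T(e^{\rho T}\Pi_\infty\zeta)|\le Ce^{-\theta\rho T}(1+|\zeta|)^{1-\theta}.\tag{24}$$
The Lipschitz property and the growth bound follow from (23).

Suppose that $\Pi_\infty\zeta\ne0$. By (24) with $T=0$, we have $\mathcal K(e^{\rho s}\zeta)\ne0$ for large $s$. Since $\mathcal K(\zeta)=\phi_s(\mathcal K(e^{\rho s}\zeta))$, and $\phi_s$ is injective and fixes $0$, it follows that $\mathcal K(\zeta)\ne0$. □

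### F. Proof of Theorem 5

Choose $q<\kappa$ and $a>\kappa-p$ such that $(p,a)$ is admissible, $p<q$, $\beta r>1$ and $\Lambda<p\lambda$. This is possible because all the required inequalities are strict at $(q,a)=(\kappa,\kappa-p)$.

Take any sequence of indices $t\ge h\to\infty$, and keep $\alpha$ and $\Delta^{\rm lin}$ from the proof of Theorem 3. Put
$$N=b/\gamma_h\to\infty,\qquad \pi=\mathbb P(|\varepsilon|>N),\qquad \Delta^{\rm far}=\mathcal K(\varepsilon_h/N)-\mathcal K(\varepsilon_h'/N).$$
We prove that the resampled pair satisfies
$$\mathbb E|v_t\mathbb I\{\sigma>t\}-\Delta^{\rm lin}|^p=o(\alpha^p),\qquad \mathbb E|v_t\mathbb I\{\sigma\le t\}-\Delta^{\rm far}|^p=o(\alpha^p+\pi).\tag{25}$$
The proof of (22) used no relation between $\rho$ and $\lambda$. The first assertion therefore follows from (22) and the $L^q$ bound given by (14). We turn to the second.

*Step 1: domination.* The pair $(\varepsilon_h,\varepsilon_h')$ is regularly varying with tail measure $\nu\otimes\delta_0+\delta_0\otimes\nu$ [16]. Karamata's theorem [16] states that a nonnegative variable $\xi$ with regularly varying tail of index $\kappa\in(p,p+a)$ satisfies
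$$\mathbb E[\xi^p;\xi>s]\asymp s^p\,\mathbb P(\xi>s),\qquad \mathbb E[\xi^{p+a};\xi\le s]\asymp s^{p+a}\,\mathbb P(\xi>s)$$
as $s\to\infty$. Let $\mathcal A_\eta=\{\eta\le\Xi/b\le1/\eta\}$. It follows that
$$\mathbb E\Theta(\Xi)=O(\pi),\qquad \lim_{\eta\to0}\limsup\ \pi^{-1}\mathbb E[\Theta(\Xi);\mathcal A_\eta^c]=0.\tag{26}$$
Since $p\lambda/\rho>p+a$, Proposition 4 gives $|\Delta^{\rm far}|^p\le C\Theta(\Xi)$. By Lemma 10,
$$\mathcal D:=\mathbb E\big[|v_t\mathbb I\{\sigma\le t\}-\Delta^{\rm far}|^p\mid\mathcal G\big]\le C\{\Theta(\Xi)+\mathcal R\},\qquad \mathbb E\mathcal R=o(\pi),\tag{27}$$
where the last relation uses $p>1$ and $p+a>\kappa$.

If $\Gamma_{h,t}$ stays bounded, then $\pi\le C\gamma_h^q=o(\alpha^p)$, and (25) follows. Passing to subsequences, we may thus assume that $\Gamma_{h,t}\to\infty$.

*Step 2: return from infinity.* Fix $B$. We claim that a pair started at time $h$ from $(b\zeta,y)$ satisfies
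$$\|x_t-y_t-\mathcal K(\zeta)\|_p\to0\quad\text{uniformly in }|\zeta|\le B,\ |y|\le1.\tag{28}$$
By (15) and Lemma 9, $\|y_t\|_q\le\|\omega_t\|_q+C/b\to0$. By Lemma 12, $x_t$ is bounded in $L^q$. It therefore suffices to show that $\|x_t-\mathcal K(\zeta)\|_1\to0$.

Fix $T$, and let $n$ be the last index with $T'=\Gamma_{n,t}\ge T$. Then $T'\to T$ and $\Gamma_{h,n}\to\infty$. Lemma 12 gives
$$\|x_n-e^{\rho T'}\Pi_\infty\zeta\|_1\le o(1)+C_Be^{(1-\theta)\rho T}.$$
Let $\tilde x$ be the trajectory started at time $n$ from $e^{\rho T'}\Pi_\infty\zeta$. By (15),
$$\|x_t-\tilde x_t\|_1\le o(1)+C_Be^{-\theta\rho T}.$$
The recursion for $\tilde x$ is an Euler scheme on a bounded horizon, started in a bounded set. Its accumulated martingale and discretization errors are $O(\Sigma_{n,t}^{1/r})$ in $L^1$. The discrete Gronwall inequality gives $\|\tilde x_t-\phi_{T'}(e^{\rho T'}\Pi_\infty\zeta)\|_1\to0$. Now use (24) and let $T\to\infty$ to obtain (28).

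*Step 3: the single large observation.* Fix $\eta\in(0,1)$ and $0<\eta'<\eta/4$. Consider the event $\mathcal A_\eta\cap\{|\varepsilon_h|\ge|\varepsilon_h'|\}$, on which $|\varepsilon_h|\ge\eta N/2$. Remove from it the two events
$$\{|\varepsilon_h'|>\eta'N\text{ or }w>1\text{ or }|y|>1\},\qquad \{V>\eta'b\}.$$
The first is independent of $X_h$ and has probability $o(1)$. The second has probability $O(N^{-q_1})$. The removed part therefore has probability $o(\pi)$. Since $\Theta(\Xi)\le\eta^{-p}$ there, (27) shows that it contributes $o(\pi)$ to $\mathbb E\mathcal D$.

On the remaining part, $|x/b-\varepsilon_h/N|\le\eta'+1/b$. Eventually $|x|>1$ there, so $\sigma=h$. By (28) and the Lipschitz property of $\mathcal K$, we have $\mathcal D\le C(\eta')^p+o(1)$ on this part.

The case $|\varepsilon_h'|>|\varepsilon_h|$ is symmetric, and $\mathbb P(\mathcal A_\eta)=O(\pi)$. Let $\eta'\to0$, and then let $\eta\to0$ using (26) and (27). This gives $\mathbb E\mathcal D=o(\pi)$ and proves (25).

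*Step 4: the constant.* The map $\mathcal K$ is continuous and $|\Delta^{\rm far}|^p\le C\Theta(\Xi)$. Regular variation and (26) therefore give $\mathbb E|\Delta^{\rm far}|^p/\pi\to c_p<\infty$. Proposition 4 and Assumption 4(iii) give $c_p>0$. Assumption 4(iii) also gives $\mathbb E|\Delta^{\rm lin}|^p\asymp\alpha^p$. Finally,
$$\varphi_{p,t,h}^p=\mathbb E[|v_t|^p;\sigma>t]+\mathbb E[|v_t|^p;\sigma\le t],$$
so (25) yields both (3) and (7). □

## VI. Conclusion and discussion

The memory of SGD is determined by the curvature at the minimizer, the curvature at infinity, and the tail of the noise. Curvature at intermediate distances enters only through constants such as $c_p$. In contrast with the usual limit laws of the iterates, the influence of an observation can remain nonlocal however small the step sizes become.

Theorem 2 identifies the exponent for all $\beta\in(0,1)$ and $1\le p<\kappa$. The asymptotic equivalents leave out three cases: the boundary $\kappa\rho=p\lambda$, the value $p=1$ in the heavy-tailed regime, and step sizes with $\beta\le1/\min\{\kappa,2\}$. In the last case, Remark 2 shows that further exponential corrections can appear. We have not tracked the dependence of the constants on the dimension.
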